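# Nested liftings of the Miller–Tucker–Zemlin subtour elimination constraints and the facets they define

Claude

*Autonomous unpublished manuscript*

The lifted Miller–Tucker–Zemlin constraints of Desrochers and Laporte are the simplest members of a family of inequalities indexed by chains of vertex sets. For the traveling salesman problem on $n\ge5$ vertices, we determine exactly which members define facets of the polytope in arc and position variables, and we correct the published dimension of that polytope. These facets number $\Theta((n-1)!/(\ln 2)^n)$, and no other facet is obtained by lifting the same expression with nonnegative multiples of subtour slacks. Under conditions on the sets and their weights, the facet result extends to capacitated vehicle routing with a free fleet size.

traveling salesman problem * vehicle routing problem * subtour elimination constraints * lifting * facets

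## 1. Introduction

Let $G$ be the complete directed graph on $V=\{1,\dots,n\}$. Vertex 1 is the *depot* and $N=V\setminus\{1\}$ is the set of *customers*. A solution of the traveling salesman problem (TSP), or *tour*, will be written as an ordering of $N$. Let $x_{kl}$ be 1 if the tour uses arc $(k,l)$ and 0 otherwise, and let $x(S,T)$ be the sum of $x_{kl}$ over $k\in S$, $l\in T$, $k\ne l$. Tours satisfy the degree equations

$$x(k,V)=x(V,k)=1\qquad(k\in V)\tag{1}$$

and the constraints of Dantzig, Fulkerson and Johnson (DFJ) [4],

$$\sigma(S):=|S|-1-x(S,S)\ge0\qquad(\emptyset\ne S\subseteq N).\tag{2}$$

Under (1) we have $\sigma(S)=x(S,V\setminus S)-1$, so sets containing the depot give nothing new. A tour visits $S$ in $\sigma(S)+1$ separate strings. We call $S$ *consecutive* when $\sigma(S)=0$.

Miller, Tucker and Zemlin (MTZ) [11] replaced (2) by constraints involving the position $u_k\in\{1,\dots,n-1\}$ of each customer. Desrochers and Laporte [5] lifted these constraints to

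$$u_i-u_j+(n-1)x_{ij}+(n-3)x_{ji}\le n-2\qquad(i,j\in N;\ i\ne j).\tag{3}$$

Let $P_M^n$ be the convex hull of the vectors $(x,u)$ of all tours. The main result of [5], its Proposition 2, states that $P_M^n$ has dimension $n^2-3n+1$ and that the $(n-1)(n-2)$ constraints (3) define facets for $n\ge6$.

Several authors have since strengthened (3). Sherali and Driscoll [12] use additional variables, Dietz, Adams and Yang [6] use conditional logic, and Angulo and Morán [1] vary the coefficients and study the projections onto $x$. Two works are closer to ours. Gouveia and Pires [8] replace $u$ by precedence variables and bound their differences by subtour slacks. Bektaş and Gouveia [3] keep $u$ and derive facets of small polyhedra associated with a few vertices. Their inequalities imply (2) for $|S|=3$, and they argue that analogues for larger sets are unlikely to exist.

Constraint (3) has the form

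$$u_i-u_j+x_{ij}-x_{ji}\le\sum_{S}\lambda_S\,\sigma(S),\qquad\lambda\ge0,\tag{4}$$

with the single term $(n-2)\sigma(\{i,j\})$ on the right. The aim of this paper is to find all facets of the form (4). For a chain of distinct sets

$$\{i,j\}=S_0\subset S_1\subset\dots\subset S_r\subset S_{r+1}=N\qquad(r\ge0),$$

define the *nested constraint*

$$u_i-u_j+x_{ij}-x_{ji}\le(|S_1|-1)\,\sigma(S_0)+\sum_{l=1}^r(|S_{l+1}|-|S_l|)\,\sigma(S_l).\tag{5}$$

The case $r=0$ is (3). We prove the following for $n\ge5$.

(i) The dimension of $P_M^n$ is $n^2-2n-1$. The value in [5] is incorrect, and the facet proof given there rests on a false lemma.

(ii) Constraint (5) defines a facet if and only if $|S_1|\ge5$, or $|S_1|=4$ and either $n\ge8$ or $r\ge2$. This includes the facet statement of [5] and gives asymptotically $\frac{1-\ln2}{2}(n-1)!/(\ln2)^{n-2}$ distinct facets.

(iii) Every facet of the form (4) is one of these.

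(iv) The DFJ constraint for $S$ defines a facet of $P_M^n$ if and only if $4\le|S|\le n-4$. This gives a precise form of the prediction in [3].

The validity of (5) can be obtained by summing inequalities of [8], so our contribution lies in the facet results. We know of no earlier proof of (i)–(iv). They are established in Section 2. Section 3 treats the capacitated vehicle routing problem (CVRP), and Section 4 discusses separation and strength.

## 2. Lifting the MTZ constraints with nested sets for the TSP

With the CVRP in mind, we give each customer a weight $q_k>0$ and write $q(S)=\sum_{k\in S}q_k$. Let $u_k$ be the total weight of $k$ and the customers that precede it. The *instance* $S$ is the problem with customer set $S$, and $P(S)$ is the convex hull of its tours. For unit weights, $P(N)=P_M^n$. Weights are arbitrary unless stated otherwise.

### 2.1. Validity

Fix a chain as above, and put $B_l=S_l\setminus S_{l-1}$ and

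$$D=u_i-u_j+q_jx_{ij}-q_ix_{ji}.$$

The weighted form of (5) is

$$D\le\sum_{l=0}^r\lambda_l\,\sigma(S_l),\qquad\lambda_0=q(S_1)-q_j,\quad\lambda_l=q(B_{l+1})\ \ (l\ge1).\tag{6}$$

A tour is of *type* $0$ if all the $S_l$ are consecutive. It is of *type* $t$, $1\le t\le r+1$, if $S_t,\dots,S_{r+1}$ are consecutive and $S_t$ is visited in an order

$$j,\ X_1,\dots,X_{t-1},\ W,\ Y_{t-1},\dots,Y_1,\ i.$$

Here $W$ is an ordering of $B_t$, and $(X_l,Y_l)$ is an ordering of $B_l$ cut into two possibly empty parts.

**Proposition 1.** *Let $\mu_0,\dots,\mu_r>0$ satisfy $\sum_{l<t}\mu_l\ge q(S_t)-q_j$ for $t=1,\dots,r+1$. Then $D\le\sum_l\mu_l\sigma(S_l)$ is valid, and each tight tour is of one of the types $0,\dots,r+1$. In particular (6) is valid, and its tight tours are exactly the tours of these types.*

**Proof.** Let $t$ be the least index for which $S_t$ is consecutive.

*Case 1.* $t=0$. Then $D=0$. The inequality holds, and it is tight exactly for type 0.

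*Case 2.* $t\ge1$. Then

$$D=u_i-u_j\le q(S_t)-q_j\le\sum_{l<t}\mu_l\le\sum_{l=0}^r\mu_l\sigma(S_l).$$

The first inequality is tight exactly when $S_t$ begins with $j$ and ends with $i$. The last is tight exactly when $\sigma(S_l)=1$ for $l<t$ and $\sigma(S_l)=0$ for $l\ge t$. Together these conditions describe type $t$. For $\mu=\lambda$ the middle inequality is an equation. □

### 2.2. The dimension

Lemma 2 of [5] asserts that tours are affinely independent in $(x,u)$ if and only if they are so in $x$. To see that this fails, take $n=6$, unit weights, and the tours

$$(2,4,3,5,6),\quad(4,5,2,6,3),\quad(2,4,5,6,3),\quad(4,3,5,2,6).$$

The first two have the same sum of $x$ vectors as the last two, and this is their only affine dependence. The corresponding sums of $u_2$ are 4 and 5. (The proof in [5] multiplies inequalities by coefficients that may be negative.) We therefore argue directly.

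Besides (1), all tours satisfy

$$\sum_{k\in N}q_ku_k=\tfrac12\Big(q(N)^2+\sum_{k\in N}q_k^2\Big).\tag{7}$$

An affine function is *null* if it is a linear combination of the equations (1) and (7). We write $f\equiv g$ if $f-g$ is null. The $u$ coefficients of a null function are proportional to the weights.

An affine function is *$S$-internal* if it involves only variables $x_{kl},u_k$ with $k,l\in S$, and its $u$ coefficients sum to zero. On a tour in which $S$ is consecutive, its value depends only on the ordering of $S$. Two facts about the instance $S$ will be used repeatedly.

**(A)** Every affine function is $\equiv$ to an $S$-internal one. Indeed, (7) adjusts the sum of the $u$ coefficients and (1) eliminates the depot arcs.

**(B)** An $S$-internal null function is a multiple of $\sigma(S)$. Indeed, the multiplier of (7) must be zero, and the coefficient of $x_{kl}$ has the form $\alpha_k+\beta_l$. Since $\alpha_1+\beta_l=\alpha_k+\beta_1=0$ for $k,l\in S$, all arcs within $S$ have the same coefficient. The constant term is fixed because the function vanishes on tours.

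In the next two lemmas, $S$ is a nonempty proper subset of $N$ and $B=N\setminus S$. An affine function is *external* if it involves only the $u_b$ with $b\in B$ and the arcs within $B\cup\{1\}$. A set $\mathcal F$ of orderings of $S$ defines a bipartite graph on two copies of $S$, with an edge $(s,e)$ whenever a member of $\mathcal F$ starts at $s$ and ends at $e$. We call $\mathcal F$ *connected* if this graph is connected.

**Lemma 1.** *Suppose that $\mathcal F$ is connected, or that $|S|=2$, $|B|\ge2$ and $\mathcal F$ contains both orderings. Let $f$ be an affine function that vanishes on every tour containing a member of $\mathcal F$ as a string. Then $f\equiv g+h$, where $g$ is $S$-internal and vanishes on $\mathcal F$, and $h$ is external and vanishes whenever $S$ is consecutive.*

**Proof.** Let $a_{kl}$ be the arc coefficients of $f$. By (7), we may assume that the coefficients of the $u_k$, $k\in S$, sum to zero. Consider a tour $(L,P,R)$ in which $P\in\mathcal F$ runs from $s$ to $e$, is preceded by vertex $y$ and is followed by vertex $z$. Then

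$$0=g(P)+a_{ys}+a_{ez}+h(L,R),$$

where $g$ collects the internal terms of $f$, and $h$ the external terms and the constant.

Suppose that $\mathcal F$ is connected. Comparing two choices of $(L,R)$ shows that $(a_{ys}-a_{y's})+(a_{ez}-a_{ez'})$ has the same value on all edges $(s,e)$. Hence the first bracket does not depend on $s$, and the second does not depend on $e$.

Suppose instead that $S=\{i,j\}$. Comparing the two orderings shows that $(a_{yi}-a_{yj})+(a_{jz}-a_{iz})$ has the same value for all distinct $y,z\in B\cup\{1\}$. This set has at least three elements, so both brackets are constant.

In both cases we can write $a_{ys}=\alpha_y+\beta_s$ and $a_{ez}=\gamma_e+\delta_z$ for all $s,e\in S$ and $y,z\in B\cup\{1\}$. Subtracting the corresponding degree equations makes all these coefficients zero. For the new $g$ and $h$, we have $g(P)+h(L,R)=0$ for all $P\in\mathcal F$ and all $(L,R)$. Both terms are thus constant, and transferring a constant makes both zero. □

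**Lemma 2.** *Let $h$ be external and vanish whenever $S$ is consecutive. Then $h\equiv\beta\sigma(S)$ for some $\beta$ in each of the following cases.*

(a) *$|B|\ge3$.*

(b) *$|B|\le2$, the $u$ coefficients of $h$ sum to zero, and for some nonempty strings $X,Y$ partitioning $S$, the value of $h$ on the tour $(X,W,Y)$ does not depend on the ordering $W$ of $B$.*

**Proof.** Let $a_{kl}$ and $c_b$ be the coefficients of $h$. Put $c(B)=\sum_bc_b$ and $\rho=q(S)$, and let $P$ be an ordering of $S$. For distinct $b,b'\in B$,

$$a_{bb'}=a_{b'1}+\rho c_{b'},\tag{8}$$

$$a_{1b}=a_{bb'}+\rho c_b,\tag{9}$$

$$a_{1b}=a_{b'1}+\rho c(B).\tag{10}$$

For (8), compare the tours $(W,b',P)$ and $(W,P,b')$, where $W$ ends at $b$. For (9), compare $(b,P,W)$ and $(P,b,W)$, where $W$ starts at $b'$. For (10), compare $(W,P)$ and $(P,W)$, where $W$ runs from $b$ to $b'$. If $|B|=1$, then (10) holds with $b=b'$.

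*Case 1.* $|B|\ge3$. The three equations give $c_b+c_{b'}=c(B)$ for all $b\ne b'$. Thus all $c_b$ are equal, and hence zero. Then $a_{1b}=a_{bb'}=a_{b'1}$ for all $b\neq b'$, so all arc coefficients are equal.

*Case 2.* $B=\{b,b'\}$. Independence of $W$ gives $a_{bb'}+c_{b'}q_b=a_{b'b}+c_bq_{b'}$. Comparing $(b,b',P)$ and $(b',b,P)$ then gives $a_{1b}=a_{1b'}$. With (9) we obtain $(\rho+q_b)c_{b'}=(\rho+q_{b'})c_b$. Since $c_b+c_{b'}=0$, both are zero, and all arc coefficients are equal by (9) and (10).

*Case 3.* $B=\{b\}$. Then $c_b=0$, and $a_{1b}=a_{b1}$ by (10).

In each case $h$ is a multiple of $|B|-x(B\cup\{1\},B\cup\{1\})$, which is $\equiv\sigma(S)$. □

**Proposition 2.** *For $n\ge5$, every affine function vanishing on $P(N)$ is null, and $\dim P(N)=n^2-2n-1$.*

**Proof.** Apply Lemmas 1 and 2(a) with $|S|=1$. Then $g$ and $\sigma(S)$ are identically zero, so the function is null. There are $n^2-1$ variables, the system (1) has rank $2n-1$, and (7) is independent of it. □

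Consequently, for $n\ge5$, a valid inequality $\Gamma\ge0$ with $\Gamma$ not null defines a facet if and only if every affine function vanishing on its tight tours is $\equiv$ to a multiple of $\Gamma$.

### 2.3. The nested constraints that define facets

For $0\le t\le r+1$, let

$$\Delta_t=\sum_{l<t}\lambda_l\sigma(S_l)-D,$$

and let $\mathcal F_t$ be the set of orderings of $S_t$ on which this $S_t$-internal function vanishes. The slack of (6) is $\Delta=\Delta_{r+1}$. For $t\ge1$, $\Delta_t$ is the slack of the nested constraint for the chain $S_0,\dots,S_t$ in the instance $S_t$. The set $\mathcal F_0$ contains both orderings of $S_0$.

For $t\ge1$, the set $\mathcal F_t$ is connected. To see this, fix $b\in B_t$ and take any other $s\in S_t$. List $s$ first, then the remaining vertices of $S_0,B_1,\dots,B_t$ in this order, ending with $b$. This ordering and its reverse are of type 0, and give the edges $(s,b)$ and $(b,s)$. These edges form two stars covering the bipartite graph. An ordering of type $t$ gives the edge $(j,i)$, which joins them.

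**Lemma 3.** *If $t=0$ or $|S_1|\ge5$, then every $S_t$-internal function $f$ vanishing on $\mathcal F_t$ is a linear combination of $\Delta_t$ and $\sigma(S_t)$.*

**Proof.** The $S_0$-internal functions form a space of dimension 4, and vanishing on $\mathcal F_0$ imposes two independent conditions. The functions $D$ and $\sigma(S_0)$ span what remains.

Let $t\ge1$ and work in the instance $S_t$. Every tour containing a member of $\mathcal F_{t-1}$ as a string belongs to $\mathcal F_t$. Lemma 1 with $S=S_{t-1}$ and induction therefore give

$$f\equiv\gamma\Delta_t+\beta\sigma(S_{t-1})+h,$$

where $h$ is external and vanishes whenever $S_{t-1}$ is consecutive. On tours of type $t$ we have $f=\Delta_t=0$ and $\sigma(S_{t-1})=1$, so $h$ is constant on these tours.

If $|B_t|\ge3$, Lemma 2(a) applies to $h$. If $|B_t|\le2$, then $t\ge2$. Compare the type $t$ tour with all $X_l$ empty to the one with all $Y_l$ empty, using the same $W$. The values of $h$ differ by $q(S_{t-1}\setminus S_0)$ times the sum of its $u$ coefficients. This sum is therefore zero, and Lemma 2(b) applies.

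Hence $f\equiv\gamma\Delta_t+\beta'\sigma(S_{t-1})$. A tour of type $t$ gives $\beta'=0$, and (B) completes the induction. □

For unit weights, small sets give rise to extra equations. Let $\bar u(T)$ be the average of $u$ over $T$. For disjoint nonempty sets $S,B\subset N$ with $|B|\le2$, put

$$\omega(S,B)=\bar u(B)-\bar u(S)-\frac{|S|+|B|}{2}\big(x(S,B)-x(B,S)\big).$$

This function is $(S\cup B)$-internal. It vanishes when both $S$ and $S\cup B$ are consecutive, as one checks by placing $B$ after $S$, before $S$, or on both sides.

We can now prove the main result.

**Proposition 3.** *Let $n\ge5$.*

(i) *For any positive weights, (6) defines a facet of $P(N)$ if $|S_1|\ge5$.*

(ii) *Constraint (5) defines a facet of $P_M^n$ if and only if $|S_1|\ge5$, or $|S_1|=4$ and either $n\ge8$ or $r\ge2$.*

**Proof.** The function $\Delta$ is not null, because of its $u$ coefficients, whereas $\sigma(N)$ is null. So (i) follows from (A) and Lemma 3 with $t=r+1$. For (ii), take unit weights. Two cases remain.

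*Case 1.* $S_1=\{i,j,k\}$. In a tight tour, either $S_1$ appears as one of the strings $ijk$, $kij$, $jik$, $kji$, $jki$, or the tour has type $t\ge2$. In all these situations $x_{ik}+x_{kj}-x_{ji}=0$. This function has no $u$ terms and is not null, since it equals 2 on a tour containing $ikj$. It is thus not $\equiv$ to a multiple of $\Delta$, and (5) does not define a facet.

*Case 2.* $|S_1|=4$. Write $s_l=|S_l|$ and $b_l=|B_l|$, and let $\omega_l=\omega(S_{l-1},B_l)$ when $b_l\le2$. We first show that every $S_t$-internal $f$ vanishing on $\mathcal F_t$ is a linear combination of $\Delta_t$, of $\sigma(S_0),\dots,\sigma(S_t)$, and of the $\omega_l$ with $l\le t$ and $b_l\le2$.

For $t=0$ this is Lemma 3. For $t\ge1$, work in the instance $S_t$ and write $f\equiv g+h$ by Lemma 1 with $S=S_{t-1}$. Induction applies to $g$. If $b_t\ge3$, Lemma 2(a) applies to $h$.

Let $b_t\le2$. On tours of type $t$, the value of $g$ does not depend on $W$, so neither does that of $h$. By (1),

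$$x(S_{t-1},B_t)-x(B_t,S_{t-1})\equiv x(B_t,1)-x(1,B_t).$$

Together with (7), this shows that $\omega_t$ is $\equiv$ to an external function whose $u$ coefficients sum to $1+b_t/s_{t-1}\neq 0$. That function also vanishes when $S_{t-1}$ is consecutive and does not depend on $W$. Subtracting a suitable multiple of it from $h$ and using Lemma 2(b), we get $h\equiv\varepsilon\omega_t+\beta\sigma(S_{t-1})$. Now (B) completes the induction.

It follows from (A) that any affine function vanishing on the tight tours of (5) is $\equiv\gamma\Delta+F$, where

$$F=\sum_{l=0}^r\beta_l\sigma(S_l)+\sum_{l=1}^{r+1}\varepsilon_l\omega_l,$$

and $\varepsilon_l=0$ whenever $b_l\ge3$. We determine when $F$ vanishes on all tight tours. It always does so on those of type 0.

In a tour of type $t\geq1$, let $d_l=(|X_l|-|Y_l|)/2$ for $1\le l<t$, let $d_t=0$, and let $e_l=d_1+\dots+d_l$, with $e_0=0$. For $l\le t$, the set $S_l$ occupies the first $s_l/2+e_l$ and the last $s_l/2-e_l$ places of $S_t$. Measured from the center of $S_t$, its positions therefore sum to $-e_l(s_t-s_l)$. Also, $x(S_{l-1},B_l)-x(B_l,S_{l-1})=2d_l/b_l$ when $b_l\le2$. Substitution gives

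$$\omega_l=s_t\Big(\frac{e_{l-1}}{s_{l-1}}-\frac{d_l}{b_l}\Big)\quad(l\le t),\qquad\omega_l=0\quad(l>t).$$

On tours of type $t$, then, $F$ is an affine function of $d_1,\dots,d_{t-1}$ with constant term $\sum_{l<t}\beta_l$. These variables can be chosen independently, and each takes at least two values. So $F$ vanishes on all tight tours if and only if all $\beta_l$ are zero and

$$\frac{\varepsilon_p}{b_p}=\sum_{l=p+1}^t\frac{\varepsilon_l}{s_{l-1}}\qquad(1\le p<t\le r+1).\tag{11}$$

If $r\ge2$, the equations with $p=1$ give $\varepsilon_t=0$ for $t\ge3$. The pairs $(p,t)=(2,3)$ and $(1,2)$ then give $\varepsilon_2=\varepsilon_1=0$. If $r=1$, the only equation is $\varepsilon_1/2=\varepsilon_2/4$. It has a nonzero solution exactly when $b_2\le2$, that is, when $n\le7$. If $r=0$, then $n=5$ and $\varepsilon_1$ is free.

When $\varepsilon=0$ is forced, (5) defines a facet. Otherwise there is an $F$ vanishing on all tight tours whose $u$ coefficients sum to zero, are not all zero, and agree at $i$ and $j$. Such an $F$ is not $\equiv$ to a multiple of $\Delta$. □

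These facets of $P_M^n$ are distinct. The $u$ coefficients determine the ordered pair $(i,j)$. The sets $S_1,\dots,S_{r+1}$ are then the vertex sets of the strings from $j$ to $i$ in the tight tours where $i$ and $j$ are not adjacent.

Let $\phi_k$ be the number of ordered partitions of a $k$-set, so that $\phi_k\sim k!/(2(\ln2)^{k+1})$ [13]. For $n\ge8$ the only condition is $|B_1|\ge2$, and the number of nested facets is

$$(n-1)(n-2)\big(\phi_{n-3}-(n-3)\phi_{n-4}\big)\sim\frac{1-\ln2}{2}\cdot\frac{(n-1)!}{(\ln2)^{n-2}}.$$

### 2.4. Completeness of the family

In the next result, the sets in (4) need not be nested and need not contain $i$ or $j$. The proof uses the standard technique of uncrossing.

**Proposition 4.** *Let $n\ge5$. If a valid inequality (4) defines a facet of $P_M^n$, then this facet is defined by a nested constraint (5).*

**Proof.** We may discard singletons and $N$ from the sum. The facet is contained in neither $x_{1i}=0$ nor $x_{j1}=0$, since these functions are not null and have no $u$ terms.

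Take a tight tour starting with $i$. On it $D\le0$, with equality only if $j$ comes second. So this tour is $(i,j,k_1,\dots,k_{n-3})$, and every set with $\lambda_S>0$ is consecutive in it. Likewise, some tight tour ends with $i,j$ and makes all these sets consecutive. Hence each of them contains both or neither of $i$ and $j$. It is therefore a *prefix* $K_p=\{i,j,k_1,\dots,k_p\}$ with $0\le p\le n-4$, or an *interval* $\{k_a,\dots,k_b\}$ with $a<b$.

For $1\le t\le n-3$, consider the tour

$$\pi_t=(j,k_1,\dots,k_t,i,k_{t+1},\dots,k_{n-3}).$$

On $\pi_t$ we have $D=t+1$. Moreover $\sigma(K_p)$ is 1 if $p<t$, and $\sigma(\{k_a,\dots,k_b\})$ is 1 if $a\le t<b$. Both are 0 otherwise.

Consider the vectors $\mu\ge0$, indexed by prefixes and intervals, for which $\sum\mu_S\sigma(S)\le\sum\lambda_S\sigma(S)$ on all tours, with equality on every $\pi_t$. They form a nonempty polyhedron. Choose one that minimizes $\sum\mu_S|S|$.

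Suppose that $K=K_p$ and $T=\{k_a,\dots,k_b\}$ both have positive coefficients, with $a\le p<b$. Since $2\sigma(S)+2$ counts the arcs of the tour with exactly one end in $S$, every tour satisfies

$$\sigma(K\setminus T)+\sigma(T\setminus K)\le\sigma(K)+\sigma(T).$$

Equality holds on each $\pi_t$, by the values listed above. We can thus transfer a small amount from the coefficients of $K$ and $T$ to those of $K\setminus T$ and $T\setminus K$, dropping the last set if it is a singleton. This contradicts minimality.

Consequently, if $p\ge1$ and $\mu_{K_p}>0$, no interval with positive coefficient contributes on $\pi_p$. The same is true for $p=n-3$, where $K_p=N$. For all these $p$, validity on $\pi_p$ gives

$$\sum_{p'<p}\mu_{K_{p'}}\ge p+1=|K_p|-1.$$

In particular, some prefix has a positive coefficient, and the smallest such prefix is $K_0$. These prefixes, followed by $N$, form a chain $S_0,\dots,S_{r+1}$ whose coefficients satisfy the hypothesis of Proposition 1.

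On every tour, $D\le\sum_{l=0}^r\mu_{S_l}\sigma(S_l)\le\sum_S\lambda_S\sigma(S)$. By Proposition 1, a tour that is tight for (4) is therefore tight for the nested constraint of this chain. That constraint defines a proper face containing the facet, so the two coincide. □

### 2.5. Lifting other facets

Lemmas 1 and 2 also give a general lifting rule, similar in spirit to the procedure of Balas and Fischetti [2] in the arc variables. By (A), it is no restriction to start from an internal function.

**Proposition 5.** *Let $S\subset N$ with $|S|\ge4$ and $|N\setminus S|\ge3$. Let $g$ be $S$-internal, with $u$ coefficients not all zero, and suppose that $g\ge0$ defines a facet of $P(S)$. Let $\lambda$ be the maximum of $-g/\sigma(S)$ over the tours of $N$ with $\sigma(S)>0$. Then $g+\lambda\sigma(S)\ge0$ defines a facet of $P(N)$.*

**Proof.** Validity is immediate. Let $\mathcal F$ be the set of orderings of $S$ with $g=0$, and let $(U,U')$ be a component of its bipartite graph. In the instance $S$, the function $x(1,U)-x(U',1)$ vanishes on the facet and has no $u$ terms, so it is null. Hence, for all distinct $s,e\in S$, we have $s\in U$ if and only if $e\in U'$. This forces $U=U'=S$, so $\mathcal F$ is connected.

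Let $f$ vanish on the tight tours. By Lemmas 1 and 2(a), $f\equiv g'+\beta\sigma(S)$, where $g'$ is $S$-internal and vanishes on $\mathcal F$. By the facet assumption and (B), $g'$ is a combination of $g$ and $\sigma(S)$. So $f\equiv\gamma(g+\lambda\sigma(S))+\beta'\sigma(S)$, and a tour attaining the maximum gives $\beta'=0$. □

The DFJ constraints define facets in the arc variables [9]. Once $u$ is added, this remains true only for some set sizes.

**Proposition 6.** *Let $n\ge5$ and $S\subset N$ with $2\le|S|\le n-2$. Then $\sigma(S)\ge0$ defines a facet of $P_M^n$ if and only if $4\le|S|\le n-4$.*

**Proof.** Suppose that $4\le|S|\le n-4$, and let $f$ vanish whenever $S$ is consecutive. Apply Lemmas 1 and 2(a) with $\mathcal F$ the set of all orderings of $S$. Then $f\equiv g+\beta\sigma(S)$, and $g$ is a multiple of $\sigma(S)$ by Proposition 2 and (B).

In the other cases, the face lies in the zero set of a function whose $u$ coefficients are not all equal. For $S=\{i,j\}$, take $D$. For $S=\{i,j,k\}$, take $\omega(\{i,j\},\{k\})$, which also vanishes on the strings $ikj$ and $jki$. For $|S|\ge n-3$, take $\omega(S,N\setminus S)$. None of these functions is $\equiv$ to a multiple of $\sigma(S)$. □

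Let $4\le|S|\le n-4$. By Farkas' lemma, any finite system of inequalities valid for $P_M^n$ that implies $\sigma(S)\ge0$ must contain that same constraint, up to scaling and the equations (1) and (7). Thus the way in which (3) implies the two-vertex DFJ constraints, and the inequalities of [3] imply the three-vertex ones, has no counterpart for these sizes.

## 3. Extending the nested constraints to the CVRP

Consider vehicles of capacity $Q$, with no restriction on their number, and assume that $q_k+q_l\le Q$ for all distinct customers. A solution consists of routes partitioning $N$, together with values $q_k\le u_k\le Q$ such that $u_l=u_k+q_l$ whenever customer $l$ directly follows customer $k$. These are the integer solutions of the model of [5], as corrected by Kara, Laporte and Bektaş [10].

We eliminate the depot arcs by the degree equations of the customers, and let $P_C$ be the convex hull of the solutions. It is full-dimensional: single-customer routes allow each $u_k$ to vary freely, and any one arc between customers can be used alone.

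Take a chain $\{i,j\}=S_0\subset\dots\subset S_r\subset N$ of distinct sets. Define $\lambda_0,\dots,\lambda_{r-1}$ as in (6), and define $\lambda_r$ by $\sum_{l=0}^r\lambda_l=Q-q_j$.

**Proposition 7.** *If $q(S_r)\le Q$, the constraint*

$$u_i-u_j+q_jx_{ij}-q_ix_{ji}\le\sum_{l=0}^r\lambda_l\sigma(S_l)\tag{12}$$

*is valid for $P_C$. It defines a facet if $q(S_r)+q_b\le Q$ for all $b\in N\setminus S_r$ and either $r=0$ or $|S_1|\ge5$.*

**Proof.** If some $S_t$ with $t\le r$ is consecutive, validity follows as in Proposition 1. Otherwise the right-hand side is at least $Q-q_j\ge u_i-u_j=D$.

Let $f$ vanish on the tight solutions. These include all solutions containing a member $P$ of $\mathcal F_r$ as a string. Start with $P$ as one route and each other customer on its own route. Each $u_b$ with $b\notin S_r$ can be varied, and the $u$ values on $P$ can be shifted together. So these $u_b$ have coefficient zero in $f$, and the coefficients on $S_r$ sum to zero.

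Joining two single-customer routes shows that arcs outside $S_r$ have coefficient zero. Each vertex of $S_r$ starts some member of $\mathcal F_r$ and ends some member. Attaching a customer $b$ to either end of $P$ therefore shows that arcs entering or leaving $S_r$ have coefficient zero.

Thus $f$ is $S_r$-internal and vanishes on $\mathcal F_r$. By Lemma 3, it is a multiple of the slack of (12) plus $\beta\sigma(S_r)$ for some $\beta$. Finally, use the route $(j)$ with $u_j=q_j$, a route $(B_r,\dots,B_1,i)$ with $u_i=Q$, and single-customer routes elsewhere. This solution has $\sigma(S_l)=1$ for $l=0,\dots,r$ and is tight, so $\beta=0$. □

For $r=0$, (12) reads

$$u_i-u_j+Qx_{ij}+(Q-q_i-q_j)x_{ji}\le Q-q_j.$$

This is the lifted CVRP constraint of [5, 10], for which [5] claims only validity.

## 4. Separation and strength

We return to the TSP with unit weights. Following the idea of Gouveia and Pires [8], choose for each customer $k\ne i,j$ a set $T_k$ with $\{i,j\}\subseteq T_k\subseteq N\setminus\{k\}$, and consider

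$$u_i-u_j+x_{ij}-x_{ji}\le\sigma(\{i,j\})+\sum_{k\in N\setminus\{i,j\}}\sigma(T_k).\tag{13}$$

For related separation routines in precedence variables, see Gouveia and Pesneau [7].

**Proposition 8.** *Constraints (13) are valid for $P_M^n$ and include all nested constraints. At a point with $x\ge0$ satisfying (1), they can be separated by $O(n^3)$ minimum cut computations.*

**Proof.** The left-hand side is positive only if $j$ precedes $i$ and they are not adjacent. Then $\sigma(\{i,j\})=1$, and $\sigma(T_k)\ge1$ for each of the $u_i-u_j-1$ customers between them. This proves validity. Taking $T_k=S_{l-1}$ for $k\in B_l$ gives (5). For each triple $i,j,k$, the least value of $\sigma(T_k)+1$ is the capacity of a minimum cut from $\{i,j\}$ to $\{1,k\}$, with capacities $x$. □

By the equivalence of separation and optimization, one can therefore optimize in polynomial time over a relaxation that satisfies all the nested constraints.

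A single nested constraint can tighten the bound on $u_i-u_j$ by a factor of order $n$. Let $n\ge10$, let $S$ consist of five customers including $i$ and $j$, and let $x$ be the average of all tours in which $S$ is consecutive. Then $x$ satisfies every valid inequality in the arc variables, and it is symmetric. Its entries are $1/5$ within $S$, $1/(n-5)$ within $V\setminus S$, and $1/(5(n-5))$ elsewhere. Put

$$u_i=\frac n2+\frac{3(n-2)}{10},\qquad u_j=\frac n2-\frac{3(n-2)}{10},\qquad u_k=\frac n2\quad(k\ne i,j).$$

This point satisfies (7) and all constraints (3). It also satisfies the lifted bounds of [5, Proposition 3], which here read

$$2+(n-4)x_{1k}\le u_k\le n-2-(n-4)x_{1k}.$$

It has $u_i-u_j=3(n-2)/5$. For the same $x$, the nested constraint with $r=1$ and $S_1=S$ gives $u_i-u_j\le12/5$.

This gain concerns the position variables, and so is relevant when they appear in the objective or in side constraints. We make no claim of improving on the DFJ bound for pure arc costs, and we have not tested the constraints computationally.
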